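# Polynomial-Time Dual Spectrum Balancing for Two-Sided Crosstalk With Continuous Bit Loading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for multiuser spectrum optimization must maximize a nonconcave Lagrangian on every tone, and the known global methods for this step are exponential in the number of users. This paper asks whether that cost is necessary when the users form two sides and crosstalk runs only between the sides. We show that it is not. With continuous bit loading and no spectral masks, the per-tone problem can be solved to accuracy ε in time polynomial in the input length and log(1/ε), whatever the gains, noise levels and weights. The same holds for the whole spectrum optimization problem when tones may be subdivided. The proof rests on a new inequality: the upward curvature of the two-sided Lagrangian at a point is at most a polynomial multiple of the suboptimality of that point. We show that supermodular functions with this property can be maximized in polynomial time. With masks, we obtain a per-tone algorithm that is polynomial in 1/ε. The per-tone problem is NP-hard for every fixed pattern of crosstalk among user groups that is not bipartite, and it is NP-hard even for two sides under integer bit loading with a one-bit cap.**

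***Index Terms*—Digital subscriber lines (DSLs), duality theory, ellipsoid method, nonconvex optimization, optimal spectrum balancing (OSB), supermodularity.**

## I. Introduction

Lagrangian duality splits the design of a multicarrier system into one problem per tone. Yu and Lui [1] showed that nothing is lost in this step when the spectrum can be shared finely, and that the dual variables can be updated efficiently. The remaining obstacle is the per-tone problem. Optimal spectrum balancing (OSB) [2] treats it by exhaustive search. The iterative spectrum balancing (ISB) algorithm of [1] uses coordinate ascent, which can stop at a local optimum.

The full-duplex experiments in [1] suggest a question. In them, the output of ISB depends on whether the upstream or the downstream transmitters move first. The conflict is caused by near-end crosstalk, which couples each direction only to the other. Suppose that all crosstalk has this *two-sided* form. Is an exponential search still needed to resolve the conflict optimally?

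The two-sided model describes duplex transmission when far-end crosstalk is cancelled or neglected. (The simulations in [1] retain far-end crosstalk, so they fit the model only approximately.) It also describes two groups of lines that each cancel their internal crosstalk ideally, and links with nearest-neighbor interference on a line, a tree or a square grid.

Our main result is that the two-sided per-tone problem, with continuous bit loading and no masks, can be solved globally in time polynomial in the input length and $\log(1/\varepsilon)$. Consequently, so can the spectrum optimization problem with subdivided tones. No restriction is placed on the strength of the crosstalk, and the algorithm itself decides which users stay silent.

The general problem is NP-hard [3], [4], and general global methods such as [2], [6] have no polynomial bound in the number of users. The tractable cases known to us have two users [7], [8], full symmetry [9], crosstalk strong enough to force frequency division [4], [5], or gains that admit a convex reformulation [10], [11]. We know of no earlier polynomial bound for two-sided networks with arbitrary gains.

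The starting point is that the Lagrangian becomes supermodular when the powers on one side are reversed. Supermodularity has long been used to prove convergence of power control games [12], [13]. General methods for continuous supermodular maximization [14], [15] need time polynomial in $1/\varepsilon$. This cannot be improved from supermodularity alone, since every function of one variable is supermodular. Our two main contributions remove this limitation. One is a *curvature condition* under which the dependence becomes polynomial in $\log(1/\varepsilon)$. The other is a proof, by an explicit frequency-sharing scheme, that the two-sided Lagrangian satisfies the condition. The polynomials have high degree, so the results concern complexity and not a practical implementation.

Section II gives the model. Section III develops the general maximization method, and Section IV proves the curvature inequality. Section V combines the two. Section VI treats masks, other crosstalk patterns and integer bit loading, and Section VII concludes.

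## II. Two-Sided Spectrum Optimization Problems

Consider $K$ users on one tone. User $k$ has power $x_k\ge0$, weight $\omega_k>0$ and normalized noise $\sigma_k>0$. Let $A_{kj}\ge0$ be the normalized crosstalk gain from user $j$ into user $k$, with $A_{kk}=0$. Write
$$I_k=\sigma_k+(Ax)_k,\qquad T_k=I_k+x_k .$$
The weighted rate and the per-tone Lagrangian at prices $\lambda>0$ are
$$R(x)=\sum_k\omega_k\log\frac{T_k}{I_k},\qquad L(x)=R(x)-\lambda^Tx. \tag{1}$$
Logarithms are natural. Since $\partial_kL\le\omega_k/T_k-\lambda_k$, the maximum $L^*$ over $x\ge0$ is attained in the box $0\le x_k\le\omega_k/\lambda_k$.

With $N$ tones and power budgets $P_k>0$, the dual objective is
$$g(\lambda)=\sum_{n=1}^N L_n^*(\lambda)+\lambda^TP. \tag{2}$$
A *shared spectrum* is a finite list of $N$-tone allocations, each used on a prescribed fraction of every tone. It is feasible if its average powers are at most $P$. This is the continuous-frequency model of [1] on a piecewise constant channel. The weighted rate of any feasible spectrum is at most $g(\lambda)$. Sharing is essential for our purpose, because the problem without it is NP-hard even for two users [3], [4].

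All data are rational, and running times count bit operations.

*Definition 1:* A tone is *two-sided* if there are signs $s_k\in\{\pm1\}$ such that $A_{kj}>0$ implies $s_j=-s_k$.

Equivalently, the crosstalk graph is bipartite. The signs may differ from tone to tone.

A function is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. For a smooth function on a box, this means that the off-diagonal entries of the Hessian are nonnegative [13].

*Proposition 1:* On a two-sided tone, $L$ is supermodular in the variables $s_kx_k$.

*Proof:* For any direction $d$,
$$d^T\nabla^2L\,d=\sum_k\omega_k\left[\frac{(Ad)_k^2}{I_k^2}-\frac{(d_k+(Ad)_k)^2}{T_k^2}\right]. \tag{3}$$
Put $S=\operatorname{diag}(s_k)$, $D=\operatorname{diag}(\omega_k/T_k^2)$ and $D'=\operatorname{diag}(\omega_k/I_k^2)-D\ge0$. Since $SAS=-A$,
$$H:=S\,\nabla^2L\,S=A^TD'A+DA+A^TD-D. \tag{4}$$
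Every off-diagonal entry of $H$ is nonnegative. ∎

## III. Supermodular Maximization Under a Curvature Condition

In this section $f$ is a twice continuously differentiable function on $[0,1]^K$ with maximum $f^*$. Let $\rho_k(x)=\min(x_k,1-x_k)$.

*Definition 2:* The function $f$ satisfies the *curvature condition* with constant $C\ge1$ if, for all interior $x$ and all $d$,
$$d^T\nabla^2f(x)\,d\le C\,\big(f^*-f(x)\big)\sum_k\frac{d_k^2}{\rho_k(x)^2}. \tag{5}$$

The condition allows many local maxima. It says that $f$ can curve upward strongly only at points that are far from optimal or close to the boundary.

*Theorem 1:* Let $f$ be supermodular and satisfy (5), with $\|\nabla f\|_1\le G$ and $G\ge1$. Suppose that at rational points $\nabla f$ can be computed exactly, and $f$ to any number of bits, in polynomial time. Then, for $0<\varepsilon<1$, a point with $f(x)\ge f^*-\varepsilon$ can be found in time polynomial in $K$, $C$, $\log(G/\varepsilon)$ and the description length of $f$.

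The idea is to cut the cube into cells, using polynomially many intervals per coordinate. The maximum over a cell can be estimated with an error that is a small fraction of the cell's suboptimality. We then shrink a lattice of candidate cells, and the estimates sharpen as the candidates improve.

We use the ellipsoid method in the following standard form.

*Proposition 2:* Let $Q$ be a rational polytope with nonempty interior. Suppose that an oracle returns, for each rational $p\in Q$, a rational vector $h(p)$ with $|h(p)^T(q-q')|\le B$ for all $q,q'\in Q$. Let $0<\nu\le B$. In oracle time polynomial in the size of $Q$ and $\log(B/\nu)$, one can generate queries $p_t\in Q$ such that every $q\in Q$ satisfies $h(p_t)^T(q-p_t)\le\nu$ for some $t$.

*Proof:* Run the central-cut ellipsoid method [16, Ch. 3]. At a center outside $Q$, cut with a violated constraint. At a center $p_t\in Q$, stop if $h(p_t)=0$, and otherwise keep the half-space $h(p_t)^T(\,\cdot-p_t)\ge0$. If some $q$ violates the conclusion, no point of $q+(\nu/B)(Q-q)$ is ever removed. This is impossible once the ellipsoid has smaller volume than that set. ∎

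### A. Estimating the Maximum Over a Cell

Set
$$\kappa=\frac{\varepsilon}{8K^2G},\quad \ell=\Big\lceil\log\frac1\kappa\Big\rceil,\quad M=\lceil900\,CK^4\ell\rceil,\quad \eta=\frac{CK}{M^2}. \tag{6}$$
Divide $[\kappa,1/2]$ at the points $\kappa(1+1/M)^i$, and divide $[1/2,1-\kappa]$ symmetrically. This gives $n\le4M\ell$ closed intervals, which we number from left to right. Put $m=Kn$.

Each $z\in\{1,\dots,n\}^K$ indexes a cell, namely a product of these intervals. Let $V(z)$ be the maximum of $f$ on the cell, and let $\Gamma(z)=f^*-V(z)\ge0$.

If $x$ and $x'$ lie in cells $z$ and $z'$, then $x\vee x'$ and $x\wedge x'$ lie in cells $z\vee z'$ and $z\wedge z'$. Hence $V$ is supermodular. Because $\Gamma\ge0$, it follows that
$$\Gamma(z\vee z')\le\Gamma(z)+\Gamma(z'),\qquad \Gamma(z\wedge z')\le\Gamma(z)+\Gamma(z'). \tag{7}$$
Fix a cell $z^*$ that maximizes $V$. Clipping a maximizer of $f$ to $[\kappa,1-\kappa]^K$ shows that $\Gamma(z^*)\le G\kappa=\varepsilon/(8K^2)$.

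*Proposition 3:* Given $z$ and $\Delta\in[\varepsilon/4,G]$ with $\Gamma(z)\le\Delta$, one can compute in polynomial time an estimate of $V(z)$ with error at most $4\eta\Delta$, and a point $x$ with $f(x)\ge V(z)-5\eta\Delta$.

*Proof:* Let $x_z$ maximize $f$ on the cell. Apply Proposition 2 to the cell with $h=\nabla f$. Some query $x$ satisfies $\nabla f(x)^T(x_z-x)\le\eta\Delta$. Put
$$p(t)=f^*-f\big(x+t(x_z-x)\big),\qquad 0\le t\le1 .$$
Throughout the cell, the $k$th side length is at most $\rho_k/M$. Thus (5) gives $p''+\eta p\ge0$. With $\theta=\sqrt\eta\le1$, the function
$$p'(t)\sin\big(\theta(1-t)\big)+\theta\,p(t)\cos\big(\theta(1-t)\big)$$
has derivative $(p''+\eta p)\sin(\theta(1-t))\ge0$. Comparing its values at $0$ and $1$, and using $p'(0)\ge-\eta\Delta$, we get
$$\Gamma(z)=p(1)\ge(1-\eta/2)\,p(0)-\eta\Delta .$$
Therefore $p(0)\le(1+\eta)(\Gamma(z)+\eta\Delta)\le\Gamma(z)+3\eta\Delta$. Evaluate $f$ to within $\eta\Delta$ at all queries, and return the largest estimate together with its query. ∎

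### B. Maximizing Over a Lattice With Inexact Values

A *pattern* is a condition of the form "$z_i\ge a$ and $z_j\le b$," where $i=j$ is allowed. The cells that avoid a given list of patterns form a set closed under $\vee$ and $\wedge$. We call such a set a *lattice*.

The next result is the method of [16], [17], with attention to errors. It is important that the error grows only linearly in $m$.

*Proposition 4:* Let $V$ be supermodular on a nonempty lattice $\mathcal D$, where it varies by at most $\Delta$. Suppose that $V$ can be estimated on $\mathcal D$ to within $\nu\le\Delta$. Then a cell $z\in\mathcal D$ with $V(z)\ge\max_{\mathcal D}V-5m\nu$ can be found in oracle time polynomial in $m$ and $\log(\Delta/\nu)$.

*Proof:* Represent $z$ by the set $\{(k,a):z_k\ge a\}$. A forbidden pattern becomes the implication $(i,a)\Rightarrow(j,b+1)$, or excludes $(i,a)$ if $b=n$. Add the implications $(k,a)\Rightarrow(k,a-1)$, and force each $(k,1)$. By transitive closure we can test for emptiness, delete forced and excluded elements, and merge equivalent ones. Then $\mathcal D$ is the family of ideals of a partial order on at most $m$ elements. If no element remains, there is nothing to do. Otherwise let $Q$ be the order polytope, which is the convex hull of the indicator vectors of the ideals and has nonempty interior.

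For $p\in Q$, sort the elements by decreasing coordinate, breaking ties consistently with the partial order. The prefixes $E_0=\emptyset,E_1,E_2,\dots$ are ideals. Assign $h_i=V(E_i)-V(E_{i-1})$ to the $i$th element.

Let $E^*$ be an optimal ideal. If it contains the $i$th element, supermodularity gives $V(E^*\cap E_i)-V(E^*\cap E_{i-1})\le h_i$. Summing yields $V(E^*)\le V(E_0)+h^T\mathbf 1_{E^*}$. Also, $V(E_0)+h^Tp$ is a convex combination of the values $V(E_i)$. Hence
$$V(E^*)-\max_iV(E_i)\le h^T(\mathbf 1_{E^*}-p).$$

The estimates give a vector $\tilde h$ with $\|\tilde h-h\|_1\le2m\nu$. Apply Proposition 2 to $\tilde h$. At some query, the right side above is at most $(2m+1)\nu$. Return the prefix with the largest estimate among all queries. Its loss is at most $(2m+3)\nu\le5m\nu$. ∎

### C. Shrinking the Lattice

Restricting the search to successively smaller lattices is a familiar device in submodular minimization [18]. Here it serves to reduce the error of the estimates.

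*Proof of Theorem 1:* We maintain a lattice $\mathcal Z$ and a number $\Delta$ such that
$$z^*\in\mathcal Z,\qquad \Gamma(z)\le\Delta\ \text{ for all }z\in\mathcal Z. \tag{8}$$
Initially $\mathcal Z$ contains all cells and $\Delta=G$. While $\Delta>\varepsilon/2$, we perform the following phase. By Proposition 3, $V$ can be estimated on $\mathcal Z$ to within $\nu=4\eta\Delta$.

1. For each of the $m^2$ patterns, consider the lattice of cells in $\mathcal Z$ that *display* the pattern. If it is nonempty, apply Proposition 4 to it.
2. Let $Y$ consist of the outputs whose estimated value is within $7m\nu$ of the largest estimate among the outputs.
3. Let $\mathcal Z'$ be obtained by forbidding every pattern that no member of $Y$ displays.

If $z^*$ displays a pattern, the output for that pattern has value at least $V(z^*)-5m\nu$, so it is retained in $Y$. This shows that $z^*\in\mathcal Z'$. It also shows that the largest estimate is at least $V(z^*)-6m\nu$. Hence every $y\in Y$ has $\Gamma(y)\le\Gamma(z^*)+14m\nu$.

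Now take any $z\in\mathcal Z'$. For all $i,j$ there is a cell $y^{ij}\in Y$ with $y^{ij}_i\ge z_i$ and $y^{ij}_j\le z_j$. The cell $\bigwedge_jy^{ij}$ is at most $z$ and agrees with $z$ in coordinate $i$. Thus
$$z=\bigvee_i\bigwedge_j y^{ij}.$$
By (7) and (6),
$$\Gamma(z)\le K^2\big(\Gamma(z^*)+14m\nu\big)\le\frac\varepsilon8+\frac{224\,CK^4\ell}{M}\,\Delta\le\frac\Delta2 .$$
So (8) holds for $\mathcal Z'$ and $\Delta/2$.

After $O(\log(G/\varepsilon))$ phases we have $\Delta\le\varepsilon/2$. Apply Proposition 3 to any cell of $\mathcal Z$. The resulting point is within $(1+5\eta)\Delta\le\varepsilon$ of optimal. ∎

Every quadratic function satisfies (5) with $C=2$. Indeed, if $\sum_kd_k^2/\rho_k^2=1$, then $x\pm d$ lie in the cube, and $d^T\nabla^2f\,d=f(x+d)+f(x-d)-2f(x)$. Theorem 1 therefore also applies to supermodular quadratic programs on a box, whose semidefinite relaxations are studied in [20]. We claim no priority for that special case.

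## IV. Curvature of the Two-Sided Lagrangian

The Lagrangian is not quadratic. Taylor's theorem only shows that a small upward curvature $\beta$ permits a gain of order $\beta^3$, whereas (5) requires a gain proportional to $\beta$.

The remedy is to split the tone into a continuum of sub-bands, with a power profile on which the logarithm behaves exactly like a quadratic. Let $\xi$ have the semicircle density $\sqrt{4-\xi^2}/(2\pi)$ on $[-2,2]$, so that $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. For $|a|<1$, put
$$q_a(\xi)=\frac1{1-a\xi+a^2}.$$

*Proposition 5:* We have $\mathbb Eq_a=1$, $\mathbb E\,\xi q_a=a$ and $\mathbb E\log q_a=-a^2/2$. Moreover, if $p>0$ is continuous with $\mathbb Ep=1$ and $\mathbb E\,\xi p=b$, where $|b|<1$, then $\mathbb E\log p\le-b^2/2$.

*Proof:* Write $\xi=2\cos\theta$, where $\theta$ has density $(1-\cos2\theta)/\pi$ on $[0,\pi]$. The three identities follow by integrating the series
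$$q_a=\sum_{i\ge0}a^i\frac{\sin(i+1)\theta}{\sin\theta},\qquad \log q_a=2\sum_{i\ge1}\frac{a^i\cos i\theta}{i}.$$
Finally, $\log p\le\log q_b+p/q_b-1$, and $\mathbb E[p/q_b]=1-b^2+b^2=1$. ∎

This inequality is an elementary case of the Killip–Simon sum rule [19]. We use the equality for received powers and the inequality for interference powers.

*Theorem 2:* On a two-sided tone with continuous bit loading and no masks, for every $x>0$ and every $d$,
$$d^T\nabla^2L(x)\,d\le 3\cdot10^7K^4\,\big(L^*-L(x)\big)\sum_k\frac{d_k^2}{x_k^2}. \tag{9}$$

*Proof:* Let $X=\operatorname{diag}(x_k)$, and let $\beta$ be the largest eigenvalue of $XHX$, with $H$ as in (4). It is also the largest eigenvalue of $X\nabla^2L\,X$. We may assume $\beta>0$. We will construct a random nonnegative power vector with mean $x$ whose expected rate exceeds $R(x)$ by at least $\beta/(3\cdot10^7K^4)$. Since the price term is linear, this proves (9).

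*Step 1: The direction.* The off-diagonal entries of $XHX$ are nonnegative. So $\beta$ has an eigenvector $\delta\ge0$ with $\max_k\delta_k=1$. From now on let
$$d=X\delta,\qquad u=Ad,\qquad \gamma_k=x_k/T_k,\qquad v_k=u_k/I_k .$$
Then $0\le d\le x$, and $\gamma_k,v_k\in[0,1]$. Dropping the nonnegative term $A^TD'Ad$ from the eigenvalue equation gives
$$\frac{\omega_k(u_k-d_k)}{T_k^2}+\sum_jA_{jk}\frac{\omega_jd_j}{T_j^2}\le\frac{\beta d_k}{x_k^2}. \tag{10}$$
In particular, $d_k=0$ implies $u_k=0$. Define
$$F=\{k:\ d_k>0,\ \omega_k\gamma_k^2\ge4K\beta\}.$$
The users in $F$ will follow the profiles $q_a$ exactly. For the other users, Taylor's theorem will suffice.

*Step 2: A bound on the crosstalk within $F$.* We claim that
$$\sum_{i\ge0}A_{FF}^{\,i}\,d_F\le4K\,d_F. \tag{11}$$
For $j,k\in F$, put $\Pi_{kj}=A_{kj}d_j/d_k$ and $\mu_k=\omega_kd_k^2/T_k^2$. Let $\Pi^\dagger$ be the adjoint of $\Pi$ for the inner product with weights $\mu_k$. Dividing (10) by $\omega_kd_k/T_k^2$ shows two things. First, $u_k\le2d_k$ on $F$. Second, the row sums of $\Pi+\Pi^\dagger$ are at most $1+1/(4K)$.

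Put $\Pi_0=\Pi/(1+1/(4K))$. The nonnegative self-adjoint matrix $\Pi_0+\Pi_0^\dagger$ has spectral radius at most one. Testing it on a Perron vector of $\Pi_0$ shows that $\Pi_0$ has spectral radius at most $1/2$.

Hence $W=\sum_{i\ge0}\Pi_0^i$ has diagonal entries at most $2$. The matrix $\Pi_0$ is substochastic, so $W_{kj}$ is the expected number of visits to $j$ by a killed Markov chain started at $k$. Therefore $W_{kj}\le W_{jj}\le2$.

The vector $h=W\mathbf 1$ thus satisfies $0\le h\le2K\mathbf 1$ and $\Pi_0h=h-\mathbf 1$. It follows that
$$h-\Pi h=\Big(1+\frac1{4K}\Big)\mathbf 1-\frac h{4K}\ge\frac12\mathbf 1 .$$
Telescoping gives $\sum_i\Pi^i\mathbf 1\le2h\le4K\mathbf 1$, which is (11).

*Step 3: The shared spectrum.* Let $t=1/(2600K^2)$, and put
$$a_k=\frac{ts_k(d_k-u_k)}{T_k},\qquad b_k=-\frac{ts_ku_k}{I_k}.$$
These are the relative changes of $T_k$ and $I_k$ under the displacement $tSd$. Both have magnitude at most $t$. By (3),
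$$\sum_k\omega_k(b_k^2-a_k^2)=t^2d^THd=t^2\beta\|\delta\|_2^2\ge t^2\beta. \tag{12}$$

Define $x(\xi)=x+t\xi Sd+r(\xi)$, where $r$ vanishes outside $F$ and solves
$$r_k+(Ar)_k=T_k\big(q_{a_k}(\xi)-1-a_k\xi\big),\qquad k\in F. \tag{13}$$
By (11), this system has a unique solution, given by a Neumann series. We have
$$|q_a-1-a\xi|=a^2\,|\xi^2-1-a\xi|\,q_a\le4a^2\qquad\text{for }|a|\le\tfrac1{10}.$$
On $F$ we also have $T_ka_k^2\le t^2|d_k-u_k|\le t^2d_k$. Thus (11) gives $|r|\le16Kt^2d\le td$, and so
$$|x(\xi)-x|\le3td\le3tx. \tag{14}$$
In particular, $x(\xi)>0$. The right side of (13) is orthogonal to $1$ and to $\xi$, by Proposition 5. Hence $\mathbb Er=\mathbb E\,\xi r=0$, and $\mathbb E\,x(\xi)=x$.

*Step 4: The gain.* Let $\tau_k$ and $\iota_k$ be the relative changes of $T_k$ and $I_k$ from $x$ to $x(\xi)$. They have mean zero, with $\mathbb E\,\xi\tau_k=a_k$ and $\mathbb E\,\xi\iota_k=b_k$. The expected rate gain of user $k$ is
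$$J_k=\mathbb E\big[\log(1+\tau_k)-\log(1+\iota_k)\big].$$

If $k\in F$, then $1+\tau_k=q_{a_k}$ by (13). Proposition 5 gives
$$J_k\ge(b_k^2-a_k^2)/2. \tag{15}$$
If $d_k=0$, then $u_k=0$, and (14) shows that both sides of (15) vanish.

Every remaining user has $\omega_k\gamma_k^2<4K\beta$ and $r_k=0$. For such a user,
$$\tau_k=\gamma_kts_k\delta_k\,\xi+(1-\gamma_k)\iota_k .$$
The component of $\tau_k$ orthogonal to $\xi$ is therefore $1-\gamma_k$ times that of $\iota_k$. Hence
$$\mathbb E\iota_k^2-\mathbb E\tau_k^2\ge b_k^2-a_k^2 .$$
By (14), $|\iota_k|\le3tv_k$. Consequently,
$$|\tau_k-\iota_k|\le5t\gamma_k,\qquad \max(|\tau_k|,|\iota_k|)\le3t\min(1,\gamma_k+v_k).$$
The function $\log(1+y)-y+y^2/2$ has derivative $y^2/(1+y)$. The mean value theorem now gives
$$J_k\ge(b_k^2-a_k^2)/2-50t^3\gamma_k(\gamma_k+v_k). \tag{16}$$

To bound the last term, multiply (10) by $x_k$ and drop the sum. This yields $\omega_k\gamma_k(1-\gamma_k)v_k\le\beta+\omega_k\gamma_k^2$. Since $v_k\le1$,
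$$\omega_k\gamma_k(\gamma_k+v_k)\le\beta+3\omega_k\gamma_k^2\le13K\beta. \tag{17}$$
Combining (12) and (15)–(17), we obtain
$$L^*-L(x)\ge\sum_k\omega_kJ_k\ge\beta t^2\Big(\frac12-650K^2t\Big)=\frac{\beta t^2}4 .$$
Since $4/t^2\le3\cdot10^7K^4$, the proof is complete. ∎

## V. Polynomial-Time Spectrum Balancing

We can now replace the exhaustive search of OSB. The outer loop is the ellipsoid update proposed in [1], followed by a linear program that recovers the spectrum.

*Theorem 3:* Assume continuous bit loading and no masks. For $0<\varepsilon<1$, the following can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

1. For a two-sided tone and prices $\lambda>0$, a power vector with $L(x)\ge L^*-\varepsilon$.
2. For $N$ two-sided tones, a feasible shared spectrum and prices $\lambda>0$ such that the weighted rate of the spectrum is at least $g(\lambda)-\varepsilon$. Both are therefore optimal to within $\varepsilon$.

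*Proof:* For the first part, substitute $x_k=(\omega_k/\lambda_k)y_k$ if $s_k=1$, and $x_k=(\omega_k/\lambda_k)(1-y_k)$ if $s_k=-1$. The resulting function on $[0,1]^K$ has maximum $L^*$ and is supermodular by Proposition 1. Since $x_k\ge(\omega_k/\lambda_k)\rho_k(y)$, Theorem 2 gives (5) with $C=3\cdot10^7K^4$. The gradient is a rational function, and it has an explicit bound of polynomial bit length. Theorem 1 applies.

For the second part, it suffices to achieve error $O(\varepsilon)$. Put
$$\lambda_0=\frac{\varepsilon}{\sum_kP_k},\qquad \Lambda_k=\max_n\frac{\omega_k}{\sigma_k^n},\qquad Q=\prod_k[\lambda_0,\lambda_0+\Lambda_k].$$
At a query $\lambda_t\in Q$, solve each tone to accuracy $\varepsilon/N$. Let the resulting allocation have weighted rate $R_t$ and total powers $p_t\le N\omega/\lambda_0$. Apply Proposition 2 with $h=p_t-P$ and tolerance $\varepsilon$. With $\bar g=\min_tg(\lambda_t)$, we get
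$$\max_t\big[R_t+\lambda^T(P-p_t)\big]\ge\bar g-2\varepsilon\qquad\text{for all }\lambda\in Q.$$

By the minimax theorem, one mixture of these allocations attains this bound for all $\lambda\in Q$. A linear program, with each $R_t$ rounded to within $\varepsilon$, finds a mixture whose average rate $\bar R$ and average powers $\bar p$ satisfy
$$\bar R+\lambda^T(P-\bar p)\ge\bar g-4\varepsilon\qquad\text{for all }\lambda\in Q.$$
Choose $\lambda_k$ at its upper endpoint when $\bar p_k>P_k$, and at its lower endpoint otherwise. Then
$$\bar R-\sum_k\Lambda_k(\bar p_k-P_k)^+\ge\bar g-5\varepsilon .$$

For each user with $\bar p_k>P_k$, multiply all of its powers by $P_k/\bar p_k$. This does not harm any other user. It lowers the user's own weighted rate by at most $\Lambda_k(\bar p_k-P_k)$. The spectrum is now feasible and has rate at least $\bar g-5\varepsilon$. Return it together with the query whose estimated dual value is smallest. That query has dual value $\bar g+O(\varepsilon)$. ∎

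## VI. Masks, Other Crosstalk Patterns and Integer Bit Loading

This section examines the three assumptions of Theorem 3.

### A. Spectral Masks

A mask may prevent a user from following the profile (13), so the proof of Theorem 2 does not apply. Supermodularity alone still gives an approximation scheme, in the manner of [14].

*Proposition 6:* On a two-sided tone with continuous bit loading, masks $x_k\le\bar x_k$ and prices $\lambda\ge0$, the Lagrangian can be maximized to within $2\varepsilon\sum_k\omega_k$ in time polynomial in the input length and $1/\varepsilon$.

*Proof:* Restrict $x_k$ to zero and the levels $\varepsilon\sigma_k(1+\varepsilon)^i\le\bar x_k$, $i\ge0$. Round a maximizer down to this grid. Neither the interference nor the power cost increases, and each rate falls by at most $\varepsilon$. Order the levels of user $k$ according to $s_k$, repeating levels if necessary to equalize their number. Then apply Propositions 1 and 4 with a sufficiently small $\nu$. ∎

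With $\lambda=0$, this covers single-carrier weighted sum-rate maximization under individual power limits. We do not know whether the dependence on $1/\varepsilon$ can be made logarithmic here.

### B. Other Crosstalk Patterns

Fix a graph $\mathcal H$, possibly with loops. A tone *conforms* to $\mathcal H$ if its users can be assigned to the vertices so that crosstalk runs only along edges. If $\mathcal H$ is bipartite, Theorem 3 applies. Otherwise the independent-set reduction of [3] can be adapted.

*Proposition 7:* If $\mathcal H$ is not bipartite, computing $L^*$ to within $1/20$ is NP-hard for tones that conform to $\mathcal H$.

*Proof:* The graph $\mathcal H$ has a closed walk of odd length $2r+1$. Given a graph with edge set $E$, replace each edge by a path of length $2r+1$. This raises the independence number by $r|E|$ [21]. The new graph maps to $\mathcal H$ by sending each path along the closed walk.

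Place a user at each of its $K$ vertices, with $\omega_k=\sigma_k=1$ and $\lambda_k=1/2$. Give each edge the gain $20K$ in both directions. Let $\alpha$ be the independence number, and put $c=\log2-1/2>0.19$.

Unit powers on a largest independent set give $L=c\alpha$. Conversely, a user with a neighbor of equal or greater power contributes at most $1/(20K)$ to $L$. The other users form an independent set, and each contributes at most $c$. Thus $c\alpha\le L^*\le c\alpha+1/20$, and the estimate determines $\alpha$. ∎

In particular, two groups that cancel their internal crosstalk are tractable, but three are not unless P = NP.

### C. Integer Bit Loading

In [1] and [2], integer bit loading is what makes the per-tone search finite. On two-sided tones, it can turn a tractable problem into a hard one.

*Proposition 8:* Replace the rate of user $k$ by one bit if $x_k\ge I_k$, and by zero otherwise. Computing the maximum of the Lagrangian to within $1/10$ is then NP-hard, even on two-sided tones without masks.

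*Proof:* Take a graph with edge set $E\ne\emptyset$ and independence number $\alpha$. Put $\zeta=1/(40|E|)$. Each vertex is a user with weight $3/2$, noise $1$ and price $1$. Each edge $e=(j,l)$, with $j<l$, is a user with weight $1$, noise $\zeta$ and price $\zeta$. The only crosstalk is from $j$ into $e$ and from $e$ into $l$, with unit gains. Vertices and edges form the two sides.

Let $U$ be the set of vertices that carry a bit, and let $e(U)$ be the number of edges inside $U$. An edge $(j,l)$ inside $U$ either forgoes its bit or has power at least $x_j\ge1$. In the second case it raises the power needed by $l$ by at least one. The Lagrangian is therefore at most
$$|E|+|U|/2-e(U)\le|E|+\alpha/2 .$$

Conversely, let $U$ be a largest independent set. Silence the other vertices, and set $x_k=I_k$ for all remaining users. Edges directed into $U$ have power $\zeta$, and every edge has power at most $3$. The Lagrangian is then at least
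$$|E|+\alpha/2-4\zeta|E|=|E|+\alpha/2-1/10 .$$
Hence the estimate determines $\alpha$. ∎

## VII. Conclusion

When crosstalk runs only between two sides, loading is continuous and no masks are imposed, the dual method of [1] can be carried out to global optimality in polynomial time. Supermodularity settles the competition between the sides. A frequency-sharing inequality shows that the Lagrangian is nearly concave wherever it is nearly optimal, and this makes high precision affordable. Among fixed patterns of crosstalk between groups, the bipartite ones are exactly the tractable ones, unless P = NP. It remains to find a practical implementation and to settle the high-precision complexity with masks.
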